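\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}
\newtheorem{observation}{Observation}

\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\kk}{\boldsymbol{k}}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\ess}{ess}

\title{On the Contraction Orders of Tensor Networks\\[0.5ex]
\large Fanning Out along Minimum Cuts, and How Many Orders Are Needed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a product of $n$ matrices of unknown sizes, $n+1$ parenthesisations fixed in advance keep the cost within a factor of two from optimal, and for $n\ge4$ no smaller set gives any bounded factor.
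In this article, we extend this theory from matrix chains to tensor networks.
We consider dense tensors and the classical multiplication count; each index joins exactly two tensors (the result included) and has dimension at least two.
We first prove that, for every connected network and all dimensions, the minimum cuts of a Gomory--Hu tree can all be imposed as intermediate results while at most doubling the optimal cost.
The factor two is sharp.
For simple 2-connected networks with at least four tensors, we then show that (a) the intermediates whose exclusion causes an unbounded penalty are exactly the bonds of the network, and (b) if the network has $\tau$ spanning trees, then $\tau^{O(\log\log\tau)}$ precompiled orders achieve the factor two, while $\tau^{\Omega(1)}$ are needed for any bounded factor.
Both exponents are best possible up to constant factors.
\end{abstract}

\section{Introduction}\label{sec:intro}

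A \emph{tensor network} is a graph whose vertices are dense tensors and whose edges are the indices they share.
The result counts as one of the vertices, so a chain of $n$ matrices is a cycle of length $n+1$.
A network is evaluated by contracting two tensors at a time, and a contraction costs the product of the dimensions of all the indices involved.
The best order depends on the dimensions, which a compiler often does not know.

\begin{problem}[Contraction with symbolic dimensions]\label{prob:main}
Given a network $G$ but not its dimensions, find a smallest set of contraction orders such that, whatever the dimensions, the best order in the set is within a bounded factor from optimal.
\end{problem}

\citet{lopez2023} solved this problem for matrix chains.
The answer consists of the $n+1$ parenthesisations that fan out from one of the dimensions.
None of them can be dropped when $n\ge4$, and fanning out from a smallest dimension costs less than twice the optimum, a bound that goes back to \citet{chandra1975}.
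The construction and its analysis both rely on the linear arrangement of the matrices.
This leaves open what fanning out should mean for other networks, and whether a small set of orders is the rule or the exception.

We answer both questions, assuming throughout that all dimensions are at least two.
Our starting point is that the $n+1$ parenthesisations correspond to the $n+1$ spanning trees of the cycle.
Moreover, if each edge is weighted by the logarithm of its dimension, then the spanning tree that omits a smallest dimension is a Gomory--Hu tree: it displays a minimum cut between every pair of vertices.
Both correspondences turn out to be general.

\begin{itemize}
\item In every connected network, some order forms all the cuts of a given Gomory--Hu tree as intermediates and costs at most twice the optimum (Theorem~\ref{thm:fan}).
Thus the sharp constant for matrix chains holds regardless of the size, the degrees, and the treewidth of the network.
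\item In a 2-connected network, an intermediate is essential if and only if both sides of its cut are connected (Theorem~\ref{thm:bonds}).
\item In a simple 2-connected network with at least four vertices and $\tau$ spanning trees, $\tau^{O(\log\log\tau)}$ orders suffice for the factor two, and $\tau^{\Omega(1)}$ are necessary for any bounded factor, even one that depends on the network (Theorem~\ref{thm:trees}).
If such a network is built from a bounded number of chains, we determine the number of orders up to a constant factor (Theorem~\ref{thm:chains}).
\end{itemize}

Since $\tau$ is a determinant, the logarithm of the answer to Problem~\ref{prob:main} for these networks can be estimated in polynomial time within a factor $O(\log\log\tau)$.
In particular, grids, as well as tensor trains and tensor rings with an open index on every core, need exponentially many orders.

\section{Related Work}\label{sec:related}

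For known sizes, matrix chains are well understood.
\citet{godbole1973} gave a cubic algorithm, and \citet{hu1982,hu1984} reduced the time to $O(n\log n)$.
Linear-time approximations are due to \citet{chandra1975} and \citet{chin1978}.
The notions of penalty and of essential parenthesisation come from \citet{lopez2023}.
The same authors later showed that at most $n+1$ variants also give a bounded penalty for chains with structured, transposed, and inverted operands, and they built a code generator on that result \citep{lopez2025}.
They name the compilation of more general symbolic expressions as an unsolved problem.

For general tensor contractions, finding an optimal order is NP-hard \citep{lam1997}.
The most expensive step of an optimal order is governed by the treewidth of the line graph \citep{markov2008}.
The unrooted trees that we use go back to \citet{bienstock1990}; see \citet{evenbly2014} and \citet{ogorman2019} for their role in contraction.
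\citet{pfeifer2014} search for optimal orders when the dimensions are numbers or monomials in a single large parameter, and \citet{stoian2022} find optimal linear orders of tree networks.
We know of no earlier extension of Chandra's bound to arbitrary networks, and of no earlier bounds for Problem~\ref{prob:main} on networks other than chains.

Several of our tools are classical.
Cut trees were introduced by \citet{gomory1961}, and \citet{hu1974} showed that they minimise the sum of the cut weights among all trees on the vertex set.
Our cost is instead a sum of exponentials of three-way cuts.
Lemma~\ref{lem:chordal}(a) is a known argument \citep{bodlaender2005,bartels2011}, and Lemma~\ref{lem:chordal}(b) is a total-cost analogue of the bond carvings of \citet{seymour1994}.
The estimates of $\tau$ in Lemma~\ref{lem:tau} use ideas from \citet{jaeger1979}, \citet{kleitman1991}, and \citet{kostochka1995}.

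\section{Preliminaries}\label{sec:prelim}

A \emph{network} is a connected loopless graph $G=(V,E)$, and from now on $n=|V|\ge3$.
An \emph{instance} $\kk$ assigns an integer $k_e\ge2$ to each edge.
(An index of dimension one is the same as a missing edge.)
Logarithms are binary.
We put $w_e=\log k_e\ge1$ and, for $F\subseteq E$,
\[
k(F)=\prod_{e\in F}k_e,\qquad w(F)=\sum_{e\in F}w_e .
\]
Parallel edges can be merged, so we take $G$ to be simple.
We do keep parallel edges in quotients of $G$, and Lemmas~\ref{lem:chordal} and~\ref{lem:outer} allow them.
A connected graph is \emph{2-connected} if it has at least three vertices and no cut vertex.
The bracket $[\,\cdot\,]$ is $1$ if the enclosed statement holds and $0$ otherwise.

A \emph{contraction tree} $\A$ is an unrooted tree with leaf set $V$ whose other vertices, called \emph{nodes}, have degree three.
Deleting a node $x$ divides $V$ into three \emph{parts}.
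The \emph{bag} $B_x$ is the set of edges of $G$ with ends in different parts.
Equivalently, $uv\in B_x$ if $x$ lies on the path of $\A$ from $u$ to $v$.
We define
\[
T(\A,\kk)=\sum_x k(B_x),\qquad \opt(G)=\min_{\A}T(\A,\kk),
\]
leaving $\kk$ implicit in the latter.
Rooted at the result, $\A$ is a contraction order and $T(\A,\kk)$ is its number of multiplications.
Outer products are allowed.\footnote{If the result is a scalar, it has no vertex, and the evaluation ends with an inner product across one edge of $\A$. We do not count this step, which costs no more than an adjacent node. Theorem~\ref{thm:fan} remains true if it is counted, because a Gomory--Hu tree displays a globally minimum cut.}

A \emph{cut} is a partition of $V$ into two nonempty sides $U$ and $W$.
It is determined by the set $\delta(U)$ of edges between the sides.
It is a \emph{bond} if both sides induce connected subgraphs.
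Each edge of $\A$ defines a cut, and we say that $\A$ \emph{forms} this cut; the tensor passed along that edge has indices $\delta(U)$.
Let $G/U$ be obtained by identifying the vertices of $U$ and deleting loops.
The trees that form the cut $(U,W)$ are exactly those obtained by gluing a tree for $G/U$ to a tree for $G/W$, and the two costs add.
Here a graph with two vertices has a single tree, of cost zero.

A \emph{Gomory--Hu tree} is a tree $\Gamma$ on $V$ such that, for every edge $uv$ of $\Gamma$, the components of $\Gamma-uv$ give a cut of least weight among those that separate $u$ from $v$.
Such a tree always exists, and for any two vertices the lightest cut on the path between them is a minimum cut between them \citep{gomory1961}.
The edges of $\Gamma$ need not be edges of $G$.
Since the weights are positive, all cuts of $\Gamma$ are bonds.

We use the following facts on chordal graphs.
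A vertex set $S$ is a \emph{minimal separator} if, after its deletion, at least two components contain a neighbour of every member of $S$.
\begin{enumerate}
\item[(C1)] The chordal graphs are the intersection graphs of subtrees of trees \citep{gavril1974}, and pairwise intersecting subtrees have a common vertex.
Hence, if every member of a clique $S$ of a chordal graph has a neighbour in a connected set $C$ disjoint from $S$, then some member of $C$ is adjacent to all of $S$.
\item[(C2)] A chordal graph has a vertex whose neighbours are pairwise adjacent, and its minimal separators are cliques. Gluing chordal graphs along a clique gives a chordal graph \citep{dirac1961}.
\item[(C3)] If $H'\subsetneq H$ are chordal graphs on the same vertices, then some edge of $H$ outside $H'$ can be deleted so that $H$ stays chordal \citep{rose1976}.
\item[(C4)] If $H$ is an inclusion-minimal chordal supergraph of $L$ on the same vertices, then every minimal separator of $H$ is a minimal separator of $L$ \citep{parra1997}.
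\end{enumerate}

For a chordal graph $H$ with vertex set $E$, let $\mu(H)$ be the sum of $k(K)$ over its maximal cliques $K$.
Let $H(\A)$ be the graph on $E$ in which two edges are adjacent when some bag of $\A$ contains both.
It contains the line graph $L(G)$.
By (C1), it is chordal and each of its maximal cliques is a bag.
Therefore
\begin{equation}\label{eq:mu}
\mu(H(\A))\le T(\A,\kk).
\end{equation}
The next lemma goes in the opposite direction, from chordal graphs to contraction trees.

\begin{lemma}\label{lem:chordal}
(a) If $H'\subseteq H$ are chordal graphs on $E$, then $\mu(H')\le\mu(H)$.

(b) If $G$ is 2-connected and $H\supseteq L(G)$ is a chordal graph on $E$, then some contraction tree forms only bonds and costs at most $\mu(H)$.
\end{lemma}

\begin{proof}
(a) By (C3), we may assume that $H'$ is $H$ without one adjacency $ef$.
The common neighbours of $e$ and $f$ are pairwise adjacent, since otherwise $H'$ has a chordless 4-cycle.
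So exactly one maximal clique $K$ of $H$ contains both $e$ and $f$.
Every maximal clique of $H'$ is $K-e$, $K-f$, or a maximal clique of $H$ other than $K$.
Since $k_e,k_f\ge2$, we have $k(K-e)+k(K-f)\le k(K)$.

(b) We use induction on $n$.
If $n=3$, then $L(G)$ is complete, and the only tree forms only bonds and costs $k(E)$.
If $n\ge4$, then $G$ has two disjoint edges.
By (a), we may take $H$ to be inclusion-minimal.
It is then not complete, because a complete graph minus an edge is chordal.
Let $S$ be a minimal separator of $H$.

By (C4), two components $C_1,C_2$ of $L(G)-S$ contain a neighbour of every member of $S$.
Let $U$ and $W$ be the sets of ends of the edges in $C_1$ and in $C_2$.
These sets are disjoint and connected, each has at least two vertices, and every edge of $S$ joins them.
Every other edge that meets $U\cup W$ lies in $C_1\cup C_2$.
Hence $(U,W)$ is a bond, $S=\delta(U)$, and $C_1,C_2$ are the only components of $L(G)-S$.
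They are then also the components of $H-S$.

The graphs $G/W$ and $G/U$ are 2-connected, since $G$ is 2-connected and $U,W$ are connected.
As $S$ is a clique of $H$, their line graphs are contained in $H_1=H[C_1\cup S]$ and $H_2=H[C_2\cup S]$.
By (C1), every maximal clique of $H_i$ meets $C_i$, so $\mu(H)=\mu(H_1)+\mu(H_2)$.
Glue the two trees given by induction.
Bonds of $G/W$ and $G/U$ are bonds of $G$, which completes the proof.
\end{proof}

It follows that outer products may be left out of the count when a tree is used to bound the optimum.

\begin{lemma}\label{lem:outer}
Let $G$ be 2-connected, let $v\in V$, and let $\A$ be a contraction tree.
Then $\opt(G)$ is at most the sum of $k(B_x)$ over those nodes $x$ whose two parts not containing $v$ are joined by an edge.
\end{lemma}

\begin{proof}
For a maximal clique $K$ of $H(\A)$, take a node $x$ with $B_x=K$ that is closest to $v$.
Suppose that its two parts not containing $v$ are not joined by an edge.
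Since $G-v$ is connected, $x$ is not adjacent to the leaf $v$.
The bag of the next node towards $v$ then contains $K$, and equals $K$ by maximality, contrary to the choice of $x$.
So the stated sum is at least $\mu(H(\A))$, and Lemma~\ref{lem:chordal}(b) applies.
\end{proof}

The last lemma of this section deals with cut vertices.
Recall that the \emph{blocks} of $G$ are its bridges and its maximal 2-connected subgraphs.

\begin{lemma}\label{lem:blocks}
Let $\sigma$ be the sum of $k(\delta(v))$ over the cut vertices $v$ of $G$.

(a) Given a contraction tree $\A_Q$ for each block $Q$, there is a tree for $G$ that forms all their cuts (as edge sets) and costs at most $\sum_Q T(\A_Q,\kk)+2\sigma$.
Each of its bags is a bag of some $\A_Q$ or a subset of some $\delta(v)$.

(b) $\opt(G)\ge\sum_Q\opt(Q)+\sigma$.
\end{lemma}

\begin{proof}
(a) For each cut vertex $v$, with blocks $Q_1,\dots,Q_p$, create a path $v,x_1,\dots,x_{p-1}$.
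Identify the leaf $v$ of $\A_{Q_i}$ with $x_i$ for $i<p$, and with $x_{p-1}$ for $i=p$.
This gives a contraction tree of $G$ in which the old nodes keep their bags and the old edges keep their cuts.
The bag of $x_i$ consists of the edges at $v$ in $Q_i,\dots,Q_p$, so it costs at most $2^{1-i}k(\delta(v))$.

(b) Let $\A$ be optimal and $H=H(\A)$.
Consider as \emph{pieces} the graphs $H[E(Q)]$ for the blocks $Q$ and the complete graphs on $\delta(v)$ for the cut vertices $v$.
Their union $H'\subseteq H$ arises by gluing them along the cliques $\delta(v)\cap E(Q)$, following the tree of blocks and cut vertices.
So $H'$ is chordal.

For a cut vertex $v$, the clique $\delta(v)$ meets two blocks and thus lies in no gluing clique.
If $Q$ is 2-connected, then (C1) with $C=E(Q-v)$ shows that $\delta(v)\cap E(Q)$ is not maximal in $H[E(Q)]$.
So no maximal clique of $H[E(Q)]$ lies in a gluing clique either.
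All these cliques are therefore distinct maximal cliques of $H'$.
Now apply \eqref{eq:mu} and Lemma~\ref{lem:chordal}, noting that $\opt(Q)=0$ for a bridge.
\end{proof}

\section{Fanning out at most doubles the cost}\label{sec:fan}

\begin{definition}[Fanning out]
A contraction tree \emph{fans out} along a tree $\Gamma$ on $V$ if it forms all $n-1$ cuts of $\Gamma$.
\end{definition}

If $G$ is a cycle, then deleting an edge $m$ of smallest dimension leaves a Gomory--Hu tree.
Exactly one contraction tree fans out along it, and each of its bags consists of $m$ and two consecutive edges.
This is Chandra's parenthesisation.

In general, let the \emph{torso} $G_v$ be obtained from $G$ by identifying each component of $\Gamma-v$ to a single vertex and deleting loops.
By repeated gluing, the trees that fan out along $\Gamma$ correspond to the choices of one contraction tree for each torso.
The cheapest of them costs
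\begin{equation}\label{eq:torsos}
\sum_{v\in V}\opt(G_v).
\end{equation}

To bound this sum, we copy an optimal tree into every torso.
A single node may be copied into many torsos, and the difficulty is to control the total cost of its copies.
We describe the three parts of a node by a colouring $\chi\colon V\to\{1,2,3\}$, and write $B(\chi)$ for the set of edges whose ends have different colours.
The copy at $v$ is the colouring $\chi_v$ in which $v$ keeps its colour and each component of $\Gamma-v$ takes the colour of the neighbour of $v$ in $\Gamma$ that it contains.
We call $v$ \emph{active} if, under $\chi_v$, some edge of $G$ joins the two colours other than $\chi(v)$.
Lemma~\ref{lem:outer} will allow us to ignore all other copies.

The following lemma is the core of the argument.
Its proof has two steps.
First, we add up one minimum-cut inequality for each edge of $\Gamma$ to show that a copy saves a certain number of edges.
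Then we show that the savings must be large whenever many vertices are active.

\begin{lemma}\label{lem:key}
For every Gomory--Hu tree $\Gamma$ and every colouring $\chi\colon V\to\{1,2,3\}$,
\[
\sum_{v\ \mathrm{active}}k(B(\chi_v))\le 2\,k(B(\chi)).
\]
\end{lemma}

\begin{proof}
Call an edge of $\Gamma$ a \emph{change} if its ends have different colours under $\chi$.
For $e\in E$, let $P_e$ be the path of $\Gamma$ between the ends of $e$, let $\pi_e$ be the number of changes on it, and put
\[
\kappa_e=\pi_e+[e\in B(\chi)].
\]
This is the number of times the colour switches along the closed walk formed by $P_e$ and $e$.
In particular, $\pi_e\ge1$ implies $\kappa_e\ge2$.
We say that $e$ \emph{turns} at $v$ if $v$ is an interior vertex of $P_e$, and $v$ and its two neighbours on $P_e$ have three different colours.
In that case $\kappa_e\ge3$.
A vertex is active exactly when some edge turns at it.

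\emph{Step 1. Bound the weight of one copy.}
Fix $v$ and root $\Gamma$ at $v$.
For $z\ne v$, let $W_z$ consist of $z$ and its descendants.
Let $X_z$ be obtained from $W_z$ by removing $W_c$ for every child $c$ of $z$ with $\chi(c)\ne\chi(z)$.
Both sets separate $z$ from its parent, and $W_z$ does so with least weight.
Hence $w(\delta(X_z))\ge w(\delta(W_z))$.
Summing over $z$ gives
\begin{equation}\label{eq:alpha}
\sum_{e\in E} w_e\alpha_e\ge0,\qquad\text{where}\quad
\alpha_e=\sum_{z\ne v}\bigl([e\in\delta(X_z)]-[e\in\delta(W_z)]\bigr).
\end{equation}

To compute $\alpha_e$, let $t$ be the vertex of $P_e$ closest to $v$, and let $h\in\{0,1,2\}$ be the number of changes of $P_e$ incident with $t$.
There are three cases for $z\ne v$.
\begin{itemize}
\item If $z\notin P_e$, then the ends of $e$ are both outside $W_z$ or both in $W_c$ for one child $c$ of $z$. The term is $0$.
\item If $z\in P_e$ and $z\ne t$, then exactly one end of $e$ lies in $W_z$. The term is $-1$ if $P_e$ contains a change from $z$ to a child of $z$, and $0$ otherwise.
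\item If $z=t$, then both ends lie in $W_z$, and exactly $h$ of them lie outside $X_z$. The term is $[h=1]$.
\end{itemize}
Thus $\alpha_e=-(\pi_e-h)+[t\ne v,\ h=1]$.
Subtracting the sum in \eqref{eq:alpha} from $w(B(\chi))-w(B(\chi_v))$, we obtain
\begin{equation}\label{eq:saving}
w(B(\chi))-w(B(\chi_v))\ge\sum_{e\in E}w_e(\kappa_e-\gamma_e),
\end{equation}
where $\gamma_e=h+[t\ne v,\ h=1]+[e\in B(\chi_v)]$.

If $t\ne v$, then $e\notin B(\chi_v)$ and $e$ does not turn at $v$.
If $t=v$, then $e\in B(\chi_v)$ exactly when $h=1$ or $e$ turns at $v$.
In both cases,
\[
\gamma_e=\begin{cases}0&\text{if }h=0,\\ 2+[e\text{ turns at }v]&\text{if }h\ge1.\end{cases}
\]
It follows that
\begin{equation}\label{eq:gamma}
\kappa_e-\gamma_e\ge\max\bigl\{0,\ \kappa_e-2-[e\text{ turns at }v]\bigr\}.
\end{equation}

\emph{Step 2. Sum over the active vertices.}
Let $R$ be the set of edges that turn at some vertex.
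If $R$ is empty, no vertex is active.
Otherwise, let $d_v$ be the number of edges that turn at $v$, and put
\[
s=\sum_{e\in R}(\kappa_e-2)\ge|R|.
\]
Since $w_e\ge1$, inequalities \eqref{eq:saving} and \eqref{eq:gamma} give $w(B(\chi))-w(B(\chi_v))\ge s-d_v$, that is,
\[
k(B(\chi_v))\le 2^{\,d_v-s}\,k(B(\chi)).
\]
An active vertex has $1\le d_v\le s$.
As $2^d/d$ is non-decreasing on the positive integers, $2^{d_v-s}\le d_v/s$.
Finally, each turn of an edge $e\in R$ lies between two consecutive changes of $P_e$, so $e$ turns at no more than $\kappa_e-1\le2(\kappa_e-2)$ vertices.
Hence $\sum_v d_v\le2s$, and the lemma follows.
\end{proof}

We now prove our first main result.
For 2-connected networks, we apply Lemma~\ref{lem:key} to each node of an optimal tree.
The general case follows block by block.

\begin{theorem}\label{thm:fan}
For every connected network $G$, all dimensions $k_e\ge2$, and every Gomory--Hu tree $\Gamma$ for the weights $\log k_e$, some contraction tree fans out along $\Gamma$ and costs at most $2\opt(G)$.
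The constant $2$ cannot be lowered.
\end{theorem}

\begin{proof}
\emph{Step 1. Networks that are 2-connected.}
Let $\A$ be optimal, and let $\chi^x$ colour $V$ by the three parts of the node $x$.
Leaves of $\Gamma$ contribute nothing to \eqref{eq:torsos}, so consider a vertex $v$ of degree at least two in $\Gamma$.
The torso $G_v$ is 2-connected.
Indeed, deleting $v$ leaves a quotient of $G-v$, and deleting any other vertex leaves a quotient of one side of a bond.

Take the smallest subtree of $\A$ that contains $v$ and its neighbours in $\Gamma$, and suppress its vertices of degree two.
Letting each neighbour stand for its component of $\Gamma-v$, we obtain a contraction tree of $G_v$.
Each of its nodes is a node $x$ of $\A$, and its bag in $G_v$ is $B(\chi^x_v)$.
If the two parts not containing $v$ are joined by an edge, then $v$ is active for $\chi^x$.
Lemmas~\ref{lem:outer} and~\ref{lem:key} give
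\[
\sum_v\opt(G_v)\le\sum_x\ \sum_{v\text{ active for }\chi^x}k(B(\chi^x_v))\le2\sum_xk(B_x)=2\opt(G).
\]

\emph{Step 2. Networks with cut vertices.}
The edge set of a bond lies in a single block.
Fix a block $Q$, and let $p\colon V\to V(Q)$ map each vertex to the nearest vertex of $Q$.
The cuts of $G$ whose edges lie in $Q$ are the preimages under $p$ of the cuts of $Q$.

Contract all edges of $\Gamma$ whose cuts do not lie in $Q$.
This merges each vertex $u$ with $p(u)$, because no cut in $Q$ separates them.
It does not merge two vertices of $Q$, because any bond that separates them lies in $Q$.
We obtain a tree $\Gamma_Q$ on $V(Q)$ whose cuts are the cuts of $\Gamma$ in $Q$.
It is a Gomory--Hu tree of $Q$: for an edge $uv$ of $\Gamma$ that survives, a lighter cut of $Q$ between $p(u)$ and $p(v)$ would give a lighter cut of $G$ between $u$ and $v$.

By Step~1, each block $Q$ has a tree that fans out along $\Gamma_Q$ and costs at most $2\opt(Q)$; for bridges this is trivial.
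By Lemma~\ref{lem:blocks}, these trees combine into one that fans out along $\Gamma$ and costs at most $2\sum_Q\opt(Q)+2\sigma\le2\opt(G)$.

\emph{Step 3. Sharpness.}
As Chandra observed, matrix chains already require the constant $2$.
Take a cycle whose dimensions are $r\ge2$ repetitions of $(2,2,\alpha)$, and let $\Gamma$ omit an edge of dimension two.
Fanning out costs at least $4\alpha(2r-1)$, whereas contracting the edges of dimension $\alpha$ first costs $4\alpha r+O(r)$.
Let $\alpha\to\infty$ and then $r\to\infty$.
\end{proof}

Theorem~\ref{thm:fan} is also of use when the dimensions are known.
Once $\Gamma$ has been computed, each torso can be solved separately by dynamic programming over subsets of its vertices.
This gives a 2-approximation in time $3^{d}$ times a polynomial, where $d$ is the maximum degree of $\Gamma$.

\section{The essential cuts are the bonds}\label{sec:bonds}

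We now turn to unknown dimensions.
Following \citet{lopez2025}, the \emph{penalty} of a set $\F$ of contraction trees is
\[
P(\F)=\sup_{\kk}\frac{\min_{\A\in\F}T(\A,\kk)}{\min_{\A}T(\A,\kk)}-1,
\]
with $P(\emptyset)=\infty$.

\begin{definition}
Let $\ess(G)$ be the least size of a set $\F$ with $P(\F)<\infty$, and let $\ess_2(G)$ be the least size of a set with $P(\F)\le1$, that is, within a factor of two from optimal.
A cut is \emph{essential} if the set of all trees that do not form it has infinite penalty.
\end{definition}

Our lower bounds use instances in which the dimensions grow at different rates.
A \emph{weighting} is any assignment of real numbers $w_e\ge0$ to the edges.
The \emph{width} of $\A$ is $\max_x w(B_x)$, and $\A$ \emph{serves} the weighting if no tree has smaller width.

\begin{lemma}\label{lem:serve}
If $P(\F)<\infty$, then every weighting is served by a member of $\F$.
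\end{lemma}

\begin{proof}
Put $k_e=2\lceil\alpha^{w_e}\rceil$.
As $\alpha\to\infty$, a tree of width $\omega$ costs $\Theta(\alpha^{\omega})$.
\end{proof}

\begin{example}[Cycles]\label{ex:cycle}
Give one edge of a cycle weight $0$ and the remaining path weight $1$ on each edge.
The tree that fans out along the path has width $2$.
In any tree of width at most $2$, the node adjacent to an interior vertex $v$ of the path must split the path at $v$.
So no other tree serves this weighting.
Together with Theorem~\ref{thm:fan}, this gives $\ess=\ess_2=n$ for cycles of length $n\ge5$, and $\ess=\ess_2=2$ for $n=4$, in agreement with \citet{lopez2023}.
\end{example}

\begin{example}[Tucker products]\label{ex:tucker}
Multiplying a core tensor $u$ by matrices $x_1,\dots,x_r$, one along each of its $r\ge2$ modes, gives the network $K_{2,r}$ with result $u'$.
In the spirit of the scheduling rule of \citet{johnson1954}, give $ux_i$ weight $i+1$ and $x_iu'$ weight $i$.
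In any contraction tree, the nodes on the path from $u$ to $u'$ branch off sets of matrices with index sets $I_1,I_2,\dots$.
The $j$-th of these nodes has weight
\[
w(\delta(u))-|I_1\cup\dots\cup I_{j-1}|+\sum_{i\in I_j}i .
\]
By induction on $j$, the width is at most $w(\delta(u))+1$ if and only if $I_j=\{j\}$ for all $j$.
The matrices can be numbered in any order, so $\ess(K_{2,r})\ge r!$.
\end{example}

To force prescribed nodes in an arbitrary network, we use the following device.
Let $S$ be a subgraph of $G$.
A \emph{lock} of $S$ is a pair $(y,y')$ such that $yy'$ is a bridge of $S$ and deleting $y$ splits its component of $S$ into exactly two components, the \emph{sides} of the lock.
A tree $\A$ \emph{respects} the lock if some node has $y$ and the two sides in three different parts.
The next lemma forces many locks at once, by making the tensors $y$ so large that their nodes have no room for any other index of $S$.

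\begin{lemma}\label{lem:lock}
Let $P(\F)<\infty$, and let vertex-disjoint locks of a subgraph $S$ be given.
Then some $\A\in\F$ respects all of them and has no bag that contains the edges of two of them.
\end{lemma}

\begin{proof}
Call the components of $S$ without the lock edges \emph{clusters}.
The lock edges form a forest on the clusters.
We can therefore give the clusters integer levels such that, for each lock $(y,y')$, the cluster of $y$ is one level above the cluster of $y'$.
Give weight $n^j$ to the edges in a cluster of level $j$, and weight $0$ to the edges outside $S$.
Let $M$ exceed twice the total weight assigned so far.
Weight each lock edge $yy'$ so that $w(\delta(y))=M$; its weight then exceeds $M/2$.

The vertex $y$ has at least one edge in its cluster, and $y'$ has fewer than $n$, so $w(\delta(y'))\le M$.
Hence $w(\delta(v))\le M$ for all $v$.
Extend $S$ to a connected spanning subgraph of $G$ without creating new cycles.
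Its 2-connected blocks contain no lock edge, so the construction in Lemma~\ref{lem:blocks}(a) yields a tree of width at most $M$.
By Lemma~\ref{lem:serve}, some $\A\in\F$ has width at most $M$.
No bag of $\A$ contains two lock edges.

For a lock $(y,y')$, let $S_y$ be the component of $S$ containing $y$.
In the smallest subtree of $\A$ containing the vertices of $S_y$, let $x$ be the vertex of degree three closest to $y$.
The parts of $x$ divide the vertices of $S_y$ into $\{y\}$ and two nonempty sets.
The edges of $S$ at $y$ already contribute $M$ to $w(B_x)$, so no edge of $S$ joins these two sets.
They are therefore the sides of the lock.
\end{proof}

\begin{observation}\label{obs:sides}
Suppose that $y$ has the same two neighbours, and no others, in two forests, and that $\A$ respects a lock at $y$ in each.
Both times, the node in question is the one where the paths of $\A$ between $y$ and these neighbours meet.
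So no vertex can be on the side of one neighbour in the first forest and on the side of the other neighbour in the second.
\end{observation}

A single lock is enough to force any given bond.

\begin{theorem}\label{thm:bonds}
A cut of a 2-connected network is essential if and only if it is a bond.
\end{theorem}

\begin{proof}
By \eqref{eq:mu} and Lemma~\ref{lem:chordal}(b), every instance has an optimal tree that forms only bonds.
So no other cut is essential.

Let $(U,W)$ be a bond.
If a side is a single vertex, then every tree forms the cut, so assume otherwise.
There is an edge $yy'$ with $y\in U$ and $y'\in W$ such that $G[U]-y$ is connected.
If $G[U]$ has no cut vertex, any edge of the bond will do.
Otherwise, take an end block of $G[U]$.
Its cut vertex does not disconnect $G$, so one of its other vertices has a neighbour in $W$.

Let $S$ consist of $G[U]$, $G[W]$, and $yy'$.
Then $(y,y')$ is a lock with sides $U-y$ and $W$, and a tree that respects it forms the bond.
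By Lemma~\ref{lem:lock}, every set of finite penalty contains such a tree.
\end{proof}

\section{Long chains need few orders}\label{sec:chains}

In this section and the next, $G$ is simple, 2-connected, and not a cycle.
A \emph{branch vertex} has degree at least three.
A \emph{thread} is a path between two branch vertices whose interior vertices have degree two.
It is \emph{long} if it has an interior vertex, in which case it is a matrix chain inside the network.
Let $b$ be the number of branch vertices, and put
\[
\nu=b+(\text{number of long threads}).
\]
Two edges are \emph{in series} if they lie on exactly the same cycles.
For distinct edges, this is equivalent to the two of them being the edge set of a cut.
Each thread lies in one series class, and each cycle is a union of classes.
Let $\Lambda$ be the product of the sizes of the series classes.

The next theorem shows that, when $\nu$ is bounded, the number of orders is proportional to the number of ways to choose a smallest dimension in each class.
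For the upper bound, we show that this choice fixes the Gomory--Hu tree at all but $2\nu$ vertices.
For the lower bound, we construct weightings whose lightest edges can be read off any tree that serves them.

\begin{theorem}\label{thm:chains}
If $G$ is simple, 2-connected, and not a cycle, then
\[
4^{-\nu}\Lambda\le\ess(G)\le\ess_2(G)\le(4\nu)^{6\nu}\Lambda .
\]
\end{theorem}

\begin{proof}
\emph{Step 1. Describe the Gomory--Hu tree along the threads.}
Given an instance, perturb its weights so that distinct edge sets have distinct weights and all strict inequalities between edge sets are preserved.
A Gomory--Hu tree $\Gamma$ for the perturbed weights is also one for the instance.
In this step, $w$ denotes the perturbed weights, for which minimum cuts are unique.

We claim that an edge $e=xy$ that is not the lightest of its class belongs to $\Gamma$.
Together with the lightest edge, $e$ forms a cut of weight less than $2w_e$ between $x$ and $y$.
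So some cut on the path of $\Gamma$ from $x$ to $y$ weighs less than $2w_e$.
Suppose that this path has a further edge $st$.
Let $X$ be the side of that cut containing neither $s$ nor $t$, and let $U\supset X$ be a side of the cut of $st$.
Then $U\setminus X$ still separates $s$ from $t$.
Its edge set is the symmetric difference of $\delta(U)$ and $\delta(X)$, both of which contain $e$.
Hence
\[
w(\delta(U\setminus X))\le w(\delta(U))+w(\delta(X))-2w_e<w(\delta(U)),
\]
a contradiction.

Call a vertex \emph{plain} if it has degree two in $G$ and neither of its edges is the lightest of its class.
Both edges $vx,vx'$ of a plain vertex $v$ belong to $\Gamma$.
We claim that $\Gamma$ has no other edge at $v$.
Let $U,U'$ be the components of $\Gamma-v$ that contain $x,x'$, and let $W$ be the union of the other components.
No edge of $G$ joins $v$ to $W$, so
\[
w(\delta(U\cup W))+w(\delta(U'\cup W))=w(\delta(U))+w(\delta(U')).
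\]
If $W$ were nonempty, each term on the left would exceed the corresponding term on the right, by the uniqueness of minimum cuts.
So $W$ is empty.

\emph{Step 2. Count the trees that fan out.}
There are $\Lambda$ choices for the lightest edges.
Each thread contains at most one of them, so at most $2\nu$ vertices are not plain.
By Step~1, $\Gamma$ is determined by a forest on these vertices, for which there are at most $(2\nu)^{2\nu}$ choices.

The torso of a plain vertex has one contraction tree.
The torso of a vertex of degree $d$ in $\Gamma$ has at most $(2d)^d$.
Suppressing the plain vertices of $\Gamma$ shows that the remaining degrees are at most $2\nu$ and sum to at most $4\nu$.
So at most $(4\nu)^{4\nu}$ trees fan out along $\Gamma$.
By Theorem~\ref{thm:fan}, all these trees together have penalty at most $1$.
This proves the upper bound.

\emph{Step 3. Prove the lower bound.}
Choose a longest thread in each class, and let $\ell_i$ be its number of edges for the $i$-th class.
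On each chosen thread $v_0v_1\cdots v_\ell$ with $\ell\ge4$, give $v_1v_2$ weight $M=3|E|$, and give weight $2$ to one edge $m=v_jv_{j+1}$ with $3\le j<\ell$.
All other edges of $G$ have weight $3$.

Some tree has width at most $M+5$.
On each of these threads, start from $v_j$ and absorb $v_{j-1},\dots,v_1$ in turn; each bag consists of $m$ and two consecutive edges.
The remaining contractions can be done in any order, since they involve no edge of weight $M$.

In a tree that serves the weighting, consider the node adjacent to the leaf $v_1$.
Its bag consists of $\delta(v_1)$, of weight $M+3$, and the edges of a cut of the connected graph $G-v_1$.
That cut must be a single edge of weight $2$.
Since $G$ has no bridge, the two neighbours of $v_1$ are on different sides of this cut, so its edge is in series with the edges at $v_1$.
It is therefore $m$.
Thus no tree serves two of our weightings.
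By Lemma~\ref{lem:serve}, and since at most $\nu-b$ of the $\ell_i$ exceed $1$,
\[
\ess(G)\ge\prod_i\max\{1,\ell_i-3\}\ge4^{-(\nu-b)}\prod_i\ell_i .
\]

Let the $i$-th class consist of $t_i$ threads.
Deleting one thread from each class destroys all cycles, so $\sum_i(t_i-1)<b$.
Hence $\Lambda\le\prod_it_i\ell_i\le2^b\prod_i\ell_i$, and the bound follows.
\end{proof}

For example, two tensors of order three joined by three long threads with $\ell_1,\ell_2,\ell_3$ edges need $\Theta(\ell_1\ell_2\ell_3)$ orders, and that many achieve the factor two.

\section{Branching needs many orders}\label{sec:branch}

The lower bound of Theorem~\ref{thm:chains} is weak when $\nu$ is large.
We complement it with two further bounds.
The first involves the product $D$ of the degrees of the branch vertices.
Its proof builds a random forest whose locks a fixed tree is unlikely to respect.

\begin{lemma}\label{lem:degrees}
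$\ess(G)\ge8^{-\nu}D^{1/4}$.
\end{lemma}

\begin{proof}
\emph{Step 1. Pass to a bipartite subgraph.}
Partition the branch vertices into sets $R$ and $X$ with as many edges between them as possible.
Let $q(v)$ be the number of neighbours of $v$ in the opposite set, and $l(v)$ the number of long threads at $v$.
Then
\[
\deg v\le2q(v)+l(v)\le2^{1+l(v)}\max\{1,q(v)\},
\]
and $\sum_v(1+l(v))\le2\nu$.
After exchanging the two sets if necessary, and discarding from $X$ the vertices with $q(x)\le1$, we have
\[
\prod_{x\in X}q(x)\ge(4^{-\nu}D)^{1/2}.
\]

\emph{Step 2. Build a random forest.}
Start with the vertices of $R$ and no edges, and add the vertices $x\in X$ in a fixed order.
\begin{itemize}
\item If some current component contains at least $\sqrt{q(x)}$ of the neighbours of $x$ in $R$, take the first such component and join $x$ to one of these neighbours, chosen uniformly.
\item Otherwise, the neighbours of $x$ in $R$ meet more than $\sqrt{q(x)}$ components. Take the first neighbour in each, and join $x$ to a uniformly chosen pair of them. We call $x$ a \emph{link}.
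\end{itemize}
At the end, root each component in $R$.
Each link forms a lock with its child, and these locks are vertex-disjoint.

\emph{Step 3. Bound the probability that a fixed tree succeeds.}
Say that $\A$ \emph{succeeds} if it satisfies the conclusion of Lemma~\ref{lem:lock} for these locks.
In that case, the lock edges form a matching whose paths in $\A$ are disjoint.
Such a matching is determined by its vertex set, because an edge of $\A$ lies on one of the paths exactly when each side of it has an odd number of matched vertices.
So at most $2^b$ matchings are possible for a given $\A$.

Fix one of them.
Given all earlier choices, we bound the probability that the choice at $x$ can still lead to success with this matching.
If $x$ is a link, the chosen pair must include its partner in the matching, which has probability at most $2/\sqrt{q(x)}$.
If $x$ is not a link, any two of its candidate neighbours lie on different sides of an earlier link.
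By Observation~\ref{obs:sides}, at most one candidate can lead to success, so the probability is at most $1/\sqrt{q(x)}$.

Hence $\A$ succeeds with probability at most
\[
2^b\prod_{x\in X}\frac{2}{\sqrt{q(x)}}\le4^{\nu}(4^{-\nu}D)^{-1/4}\le8^{\nu}D^{-1/4}.
\]
By Lemma~\ref{lem:lock}, a set of finite penalty always has a member that succeeds.
\end{proof}

The second bound absorbs the factors $4^{-\nu}$ and $8^{-\nu}$.
We show that, if few orders suffice, then a small vertex set with few neighbours meets all cycles other than triangles.
We then show that few triangles can remain, which bounds $\nu$.

\begin{lemma}\label{lem:nu}
$\nu=O(\log\ess(G))$, with an absolute constant.
\end{lemma}

\begin{proof}
Let $P(\F)<\infty$ and $f=\log|\F|$.
Call a path $v_1v_2v_3v_4$ of $G$ \emph{bad} for $\A$ if some bag of $\A$ contains both $v_1v_2$ and $v_3v_4$.
We need two facts.

First, every cycle of length at least four contains a bad path.
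Indeed, its edges induce a chordal subgraph of $H(\A)$, and by (C2) one of them has pairwise adjacent neighbours in that subgraph.
Second, if $v_1v_2v_3v_4$ is a component of a subgraph and $\A$ respects the lock $(v_2,v_3)$, then the path is not bad.
Indeed, the path of $\A$ from $v_3$ to $v_4$ stays in a branch that the path from $v_1$ to $v_2$ does not enter.
Since $G$ has a cycle of length at least four, these facts and Lemma~\ref{lem:lock} show that $f\ge1$.

Fix $0<\rho\le1/4$, to be chosen at the end, and let $\Delta=\lceil2/\rho\rceil$.
Constants in $O(\cdot)$ are absolute, and those in $O_\rho(\cdot)$ depend only on $\rho$.
For $Z\subseteq V$, let $N(Z)$ be the set of vertices outside $Z$ with a neighbour in $Z$.

\emph{Step 1. Every $Z\subseteq V$ satisfies $|N(Z)|=O(f+|Z|)$.}
An \emph{ear} of a vertex set $Z'$ is a path of length at least two between distinct vertices of $Z'$, with no interior vertex in $Z'$.
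We first show that $p$ internally disjoint ears imply
\begin{equation}\label{eq:ears}
f\ge p-|Z'|.
\end{equation}
Take a maximal set of these ears whose union is a forest; it has at most $|Z'|$ members.
Root its components in $Z'$.
On each of its ears, take the lock $(y,y')$ in which $y'$ is the end farther from the root and $y$ is its neighbour on the ear.
These locks are vertex-disjoint.
Now add each remaining ear without its first edge or without its last edge.
By maximality, the ends of such an ear lie on different sides of some lock, so the two options put its interior on different sides.
We obtain at least $2^{p-|Z'|}$ forests.
By Observation~\ref{obs:sides}, no tree respects the locks of two of them, and Lemma~\ref{lem:lock} gives \eqref{eq:ears}.

Adding up to two vertices to $Z$ removes at most two from $N(Z)$, so we may assume $|Z|\ge2$.
Call the vertices of $N(Z)$ \emph{marked}.
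Starting from $Z'=Z$, we construct ears in each component of $G-Z$.
The \emph{gain} is the number of ears constructed minus the number of vertices added to $Z'$.
We show that a component with $a$ marked vertices yields a gain of at least $a/7$.

If $a\le7$, one ear suffices, and it exists because the component has two distinct neighbours in $Z$.
If $a>7$, root a spanning tree of the component.
Repeatedly detach the subtree of a lowest vertex $c$ whose subtree has at least three marked vertices.
Let $j\ge1$ be the number of children of $c$ whose subtrees have a marked vertex.
The detached subtree has at most $2j+1$ marked vertices.
\begin{itemize}
\item If $j\ge2$, add $c$ to $Z'$. There are $j$ ears from $c$ through these subtrees to $Z$, and the gain is $j-1\ge(2j+1)/5$.
\item If $j=1$, then $c$ is marked, and so is a proper descendant of the child $c'$ in question. Add $c'$ to $Z'$. There are two ears from $c'$ to $Z$, one through $c$ and one through that descendant. The gain is $1$ for three marked vertices.
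\end{itemize}
At most two marked vertices remain, so the gain is at least $(a-2)/5\ge a/7$.
By \eqref{eq:ears}, $f\ge|N(Z)|/7-|Z|$.

\emph{Step 2. Only $O(f+\rho\nu)$ vertices have degree above $\Delta$.}
At most $2\nu$ vertices are branch vertices or neighbours of branch vertices.
Put each of them into $Z$ independently with probability $\rho$.
A vertex of degree above $\Delta$ lies in $N(Z)$ with probability at least $(1-\rho)(1-(1-\rho)^\Delta)\ge1/2$.
Take expectations in Step~1.
We call the vertices of degree at most $\Delta$ \emph{low}.

\emph{Step 3. A small set meets all cycles of length at least four.}
Suppose that every $\A\in\F$ has $p$ vertex-disjoint bad paths on low vertices.
Keep each edge of $G$ independently with probability $1/2$, and let $S$ be the union of the resulting components that are paths with three edges.
By Lemma~\ref{lem:lock} and the second fact above, there is always some $\A\in\F$ for which no component of $S$ is bad.

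For a fixed $\A$, we can greedily choose at least $p/(4\Delta+1)$ of its $p$ bad paths with no edge of $G$ between any two.
Each is a component of $S$ with probability at least $2^{-4\Delta}$, and these events are independent.
Hence
\[
|\F|\,\bigl(1-2^{-4\Delta}\bigr)^{p/(4\Delta+1)}\ge1,
\]
so $p=O_\rho(f)$.

Consequently, some $\A\in\F$ has a maximal family of vertex-disjoint bad paths on low vertices with only $O_\rho(f)$ members.
From now on, let $Z$ consist of the vertices of these paths and all vertices that are not low.
By the first fact above, every cycle of $G-Z$ is a triangle.
By Steps~1 and~2,
\begin{equation}\label{eq:Z}
|Z|+|N(Z)|=O(\rho\nu)+O_\rho(f).
\end{equation}

\emph{Step 4. Few triangles of $G-Z$ have a vertex of degree two in $G$.}
Let $t$ be their number.
Each has exactly one such vertex, since $G$ is 2-connected and not a triangle.
The triangles of $G-Z$ are edge-disjoint and their vertices are low, so $p\ge t/(2\Delta)$ of these $t$ triangles are vertex-disjoint.
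Let $x_1,\dots,x_p$ be their vertices of degree two, and let $G'$ be $G$ without them.
The graph $G'$ is connected and has no cut vertex, because a path through $x_i$ can use the opposite edge of the triangle instead.

For each $i$, choose one of the two neighbours $y_i$ of $x_i$, and add the edge $y_ix_i$ to $G'$.
The pairs $(y_i,x_i)$ are vertex-disjoint locks of a connected spanning subgraph, and one side of $(y_i,x_i)$ is $\{x_i\}$.
In a tree that respects this lock, the leaves $x_i$ and $y_i$ are adjacent to the same node.
As $n\ge4$, this cannot hold for both choices of $y_i$.
Lemma~\ref{lem:lock} gives $f\ge p$, so $t\le2\Delta f$.

\emph{Step 5. Bound $\nu$.}
Put $g=|N(Z)|+t$.
Replace the edges of each triangle of $G-Z$ by a new vertex joined to its three corners.
The result is a forest.
Each of its leaves lies in $N(Z)$ or is one of the $t$ vertices of degree two from Step~4.
So the forest has at most $g$ vertices of degree three or more, and these include all the new vertices.
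A branch vertex of $G$ lies in $Z\cup N(Z)$, is a corner of a triangle of $G-Z$, or has degree at least three in the forest.
Hence $b\le|Z|+4g$.

A long thread that meets $Z$ has an interior vertex in $Z\cup N(Z)$, so there are at most $|Z|+g$ such threads.
At most $b+g$ threads lie in $G-Z$, since deleting at most $g$ edges leaves a forest, and a forest contains fewer than $b$ threads.
By \eqref{eq:Z} and Step~4,
\[
\nu=O(|Z|+g)=O(\rho\nu)+O_\rho(f).
\]
Choose $\rho$ so small that the first term on the right is at most $\nu/2$.
\end{proof}

\section{Spanning trees govern the number of orders}\label{sec:trees}

Let $\tau$ be the number of spanning trees of $G$.
It remains to compare $\tau$ with the parameters of the last two sections.

\begin{lemma}\label{lem:tau}
If $G$ is simple, 2-connected, and not a cycle, then
(a) $\tau\le D\Lambda$, (b) $\Lambda\le\tau^3$, and (c) $\nu\le63\log\tau$.
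\end{lemma}

\begin{proof}
(a) Root all spanning trees at a fixed branch vertex.
For each other branch vertex, record its first edge towards the root.
This determines which threads lie entirely in the tree.
A spanning tree omits at most one edge of each series class; record this edge, or any edge of the class if none is omitted.
The omitted edges are the recorded ones whose threads do not lie entirely in the tree.
So the records determine the tree.

(b) Contract all but one edge of each class.
The contracted edges form a forest, and the resulting graph has no cut with fewer than three edges.
Doubling its edges makes it 6-edge-connected, so the doubled graph has three edge-disjoint spanning trees \citep{nashwilliams1961,tutte1961}.
Every class is omitted by at least one of the three.
Hence one of them omits classes whose sizes have product at least $\Lambda^{1/3}$.
Every cycle of $G$ contains one of these classes.
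Deleting from $G$ any one edge of each of them thus leaves $n-1$ edges and no cycle, that is, a spanning tree.

(c) Let $J$ be a spanning tree with the largest number $\lambda$ of leaves.
Suppose that, for some branch vertex $v$, all vertices within distance two of $v$ in $J$ have degree two in $J$.
Take an edge $vu$ outside $J$, and let the path of $J$ from $v$ to $u$ begin with $v,p_1,p_2$.
Exchanging $p_1p_2$ for $vu$ makes $p_1$ a leaf.
If $u=p_2$, no leaf is lost.
Otherwise, $p_2$ also becomes a leaf and at most one leaf is lost.
Both cases contradict the choice of $J$.

The tree $J$ has fewer than $2\lambda$ vertices of degree other than two, joined by fewer than $2\lambda$ paths.
We have just shown that each of these paths has at most four branch vertices in its interior, so $b\le10\lambda$.
Fewer than $b$ threads lie entirely in $J$, and every other long thread has a leaf of $J$ in its interior.
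Thus $\nu\le2b+\lambda\le21\lambda$.

For each leaf $x$, choose an edge $xx'$ outside $J$.
Any set of leaves spans at most as many chosen edges as it has members, so the chosen edges between leaves form a 3-colourable graph.
Hence some set of at least $\lambda/3$ leaves spans no chosen edge.
Each of its members $x$ can independently be reattached by $xx'$, and so $\tau\ge2^{\lambda/3}$.
\end{proof}

Combining the bounds gives our second main result.

\begin{theorem}\label{thm:trees}
There are absolute constants $c,C>0$ such that every simple 2-connected network $G$ with at least four vertices and $\tau$ spanning trees satisfies
\[
\tau^{c}\le\ess(G)\le\ess_2(G)\le\tau^{C\log\log\tau}.
\]
Both exponents are best possible up to the values of $c$ and $C$.
\end{theorem}

\begin{proof}
A cycle has $\tau=n$ and is covered by Example~\ref{ex:cycle}.
Let $G$ be any other network, and put $f=\log\ess(G)$.
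By Lemma~\ref{lem:tau}(a), Lemma~\ref{lem:degrees}, and Theorem~\ref{thm:chains},
\[
\log\tau\le\log D+\log\Lambda\le4(f+3\nu)+(f+2\nu),
\]
which is $O(f)$ by Lemma~\ref{lem:nu}.
By Theorem~\ref{thm:chains} and Lemma~\ref{lem:tau}(b,c), and since $\tau\ge4$,
\[
\log\ess_2(G)\le6\nu\log(4\nu)+\log\Lambda=O(\log\tau\,\log\log\tau).
\]

Cycles of length at least five have $\ess=\tau$.
The network $K_{2,r}$ has $\tau=r2^{r-1}$, so Example~\ref{ex:tucker} gives $\ess\ge r!=\tau^{\Omega(\log\log\tau)}$.
\end{proof}

Grids with at least two rows and two columns, and tensor trains and tensor rings with an open index on every core, are 2-connected, and all but a bounded number of their vertices are branch vertices.
By Lemma~\ref{lem:nu}, they need $2^{\Omega(n)}$ orders.
Trains and rings have bounded treewidth, so small treewidth does not make Problem~\ref{prob:main} easy.

\section{Conclusions}\label{sec:conclusions}

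The two known properties of fanning out on matrix chains have different scopes.
The factor two is a fact about minimum cuts, and it holds for every connected tensor network with dimensions at least two.
The small number of orders is a fact about spanning trees, of which a cycle has unusually few.
For simple 2-connected networks, asking for the factor two instead of an arbitrary bounded factor increases the logarithm of the number of orders by at most a factor $O(\log\log\tau)$.

For a compiler, this means that generating a list of complete orders in advance scales polynomially on networks made of a bounded number of chains, however long.
On 2-connected networks with many branch vertices, any such list with a worst-case guarantee is exponential in their number.

Three questions remain.
Our constant $c$ is very small, and we have not tried to optimise it.
Cycles and Tucker products show that $\tau$ alone does not determine $\log\ess(G)$ up to a constant factor, but a finer invariant might.
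Finally, our proofs use that each index joins two tensors, and we do not know whether Theorem~\ref{thm:fan} holds, with any constant, when an index may be shared by more.

\end{document}
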